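# ON THE NECESSITY OF SOURCE CONDITIONS FOR A CLASS OF REGULARIZATION METHODS WITH A NONNEGATIVITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares deconvolution on the torus under the constraint $u\ge0$, regularized by the variational inequality which Jaćimović, Krnić and Obradović associate with a family of generating functions. We ask whether the constraint can improve the power order of convergence. For finitely smoothing operators, and for families with a continuous scaling limit different from Tikhonov's, it cannot: an error $O(\alpha^{p/2})$ forces the solution into the Besov space which, below saturation, characterizes this rate without the constraint. The data need not be attainable. For superexponentially smoothing operators we prove the corresponding statement, with an arbitrarily small loss in $p$, for every family of qualification greater than one. These converse theorems fail for the Tikhonov method. For a certain exponentially smoothing operator the converse fails for every family.

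*Mathematics Subject Classification:* Primary 47A52; Secondary 65J20, 41A17.
*Key words and phrases:* ill-posed problems, nonnegativity constraint, converse theorems, Remez inequality.

## 1. Introduction

Let $H$ be the real space $L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We study the problem

$$\tfrac12\|Au-f\|^2\to\inf,\qquad u\in U=\{u\in H:\ u\ge0\}.\tag{1.1}$$

Here $A:H\to H$ is bounded, and $T=A^*A$ multiplies the Fourier coefficient $\hat u(k)$ by a number $t_k>0$. We assume that (1.1) has a solution $u_*$, which is then unique. The equality $Au_*=f$ is not required.

Jaćimović, Krnić and Obradović [6] showed how to adapt the spectral method $g_\alpha(T)A^*f$ to a convex constraint. Their approximation is the solution $u_\alpha\in U$ of

$$\langle G_\alpha u_\alpha-A^*f,\ u-u_\alpha\rangle\ge0\quad\forall u\in U,\qquad G_\alpha=g_\alpha(T)^{-1}.\tag{1.2}$$

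They considered the power source condition and the projected source condition, which for our set $U$ read

$$u_*=|A|^ph\qquad\text{and}\qquad u_*=(|A|^ph)_+,\qquad h\in H,\quad |A|=T^{1/2}.\tag{1.3}$$

The first gives the error $O(\alpha^{p/2})$ for $p\le2p_0-1$, where $p_0$ is the qualification. The second is much weaker, and for the Tikhonov method it gives the same error when $p\le1$; see also [4, 8, 10]. Thus the Tikhonov method profits from the constraint. The authors of [6] remark that they know no method with $p_0>1$ for which their general theorem remains valid under the second condition.

We ask a converse question: *for which individual solutions $u_*$ does (1.2) converge at a given power rate?* In particular, is there any problem on which a method other than Tikhonov's gains from the constraint?

Without constraints, the solutions with a given rate were described by Neubauer [11] and, for general spectral methods, by Hohage and Weidling [5]. Their proofs use the spectral representation of the error, which is not available for (1.2). With constraints or convex penalties, the converse results known to us concern Tikhonov-type functionals. They include those of Flemming [3] for skewed Bregman distances, of Miller [9] for the error in the image space, and of D. and G. Wachsmuth [12] for control problems. We know of none for (1.2) with other generating functions.

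We treat two classes of operators:

$$t_k\asymp(1+|k|)^{-2r},\qquad r>0,\tag{1.4}$$

$$|k|^{-1}\ln t_k\to-\infty\quad\text{as }|k|\to\infty.\tag{1.5}$$

No regularity of $t_k$ as a function of $k$ is assumed. The second class contains the backward heat problem.

Under (1.4), suppose that the family $g_\alpha$ has a continuous scaling limit different from Tikhonov's. We prove that the error $O(\alpha^{p/2})$ implies $u_*\in B^{rp}_{2,\infty}$, and that the two statements are equivalent for $p<2p_0-1$. This covers the iterated Tikhonov, Showalter and Landweber functions. Under (1.5), for every family with $p_0>1$, the same error implies the power source condition for all smaller exponents. It follows that the methods mentioned in the remark from [6] do not exist.

These results concern the variational inequality (1.2). They do not concern procedures that impose the constraint at each step of an iteration.

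Section 2 describes the methods and prepares the two tools of the proof. The first is a linear combination of Lagrange multipliers, taken at several values of $\alpha$, that isolates one frequency band of $u_*$. The second is an estimate for functions with disjoint supports. Section 3 contains the converse theorems and two examples showing that some hypotheses on the method and on the operator are necessary.

## 2. Source conditions and Lagrange multipliers

### 2.1. Source sets and generating functions

Fourier coefficients are normalized so that $\|u\|^2=\sum|\hat u(k)|^2$. We write $P_{>L}$ for the orthogonal projection onto the frequencies $|k|>L$, and $E_\alpha$ for the projection onto those with $t_k\le\alpha$. Put

$$X_p=\{u\in H:\ \|E_\alpha u\|=O(\alpha^{p/2})\text{ as }\alpha\to0\}.$$

Then $\mathcal R(|A|^p)\subset X_p\subset\mathcal R(|A|^{p'})$ for $0<p'<p$, where $\mathcal R$ denotes the range. Under (1.4), $X_p$ is the Besov space $B^{rp}_{2,\infty}$, defined by $\|P_{>N}u\|=O(N^{-rp})$.

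Let $a\ge\|T\|$. Throughout, the functions $g_\alpha$, $0<\alpha\le1$, satisfy

$$\max\{t,\alpha\}\le\frac1{g_\alpha(t)}\le t+\alpha,\qquad t^{p_0}(1-tg_\alpha(t))\le C\alpha^{p_0},\qquad 0\le t\le a.\tag{2.1}$$

After a rescaling of $\alpha$, these are the conditions (2.7)–(2.9) of [6]. The first condition implies the second with $p_0=1$, so we take $p_0\ge1$. Define $q_\alpha$ by

$$\frac1{\alpha g_\alpha(\alpha\lambda)}=\lambda+1-q_\alpha(\lambda),\qquad0\le\lambda\le a/\alpha .$$

Since $1-\alpha\lambda g_\alpha(\alpha\lambda)\ge(1-q_\alpha(\lambda))/(1+\lambda)$, conditions (2.1) give

$$0\le q_\alpha(\lambda)\le\min\{1,\lambda\},\qquad 1-q_\alpha(\lambda)\le C(1+\lambda)^{1-p_0}.\tag{2.2}$$

We say that the family has the *profile* $q$ if $q$ is continuous and $q_\alpha\to q$ uniformly on bounded intervals as $\alpha\to0$.

The Tikhonov method corresponds to $q_\alpha\equiv0$. By (2.2), a profile cannot vanish identically if $p_0>1$. The following families satisfy (2.1) and have nonzero profiles:

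$$\frac{1-(1+t/(l\alpha))^{-l}}{t}\ \ (l\ge2),\qquad\frac{1-e^{-t/\alpha}}t,\qquad\frac{1-(1-t)^{1/\alpha}}t\ \ (a\le1),\qquad\frac1{\max\{t,\alpha\}}.$$

The first has $p_0=l$, and for the others $p_0$ is arbitrary.

### 2.2. The multipliers

Let $u_\alpha^\delta$ solve (1.2) with $f$ replaced by $f_\delta$, where $\|f_\delta-f\|\le\delta$. Put

$$\Lambda=T/\alpha,\qquad e_\alpha=u_\alpha-u_*,\qquad \mu_\alpha=\alpha^{-1}(G_\alpha u_\alpha-A^*f),\qquad\mu_*=Tu_*-A^*f.$$

The optimality conditions say that $\mu_\alpha,\mu_*\ge0$ and $\mu_\alpha u_\alpha=\mu_*u_*=0$ almost everywhere. Moreover,

$$\mu_\alpha=\mu_*/\alpha+(I-q_\alpha(\Lambda))u_*+\alpha^{-1}G_\alpha e_\alpha .\tag{2.3}$$

**Lemma 2.1.** *We have $\|u^\delta_\alpha-u_\alpha\|\le\delta/\sqrt\alpha$. If $\mu\in U$ and $\mu u_*=0$, then*

$$\|e_\alpha\|\le2\big\|(I+\Lambda)^{-1/2}\big[(I-q_\alpha(\Lambda))u_*+\mu_*/\alpha-\mu\big]\big\|.\tag{2.4}$$

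*Proof.* For $w=u^\delta_\alpha-u_\alpha$, the two variational inequalities give
$$\langle G_\alpha w,w\rangle\le\delta\|Aw\|\le\delta\langle G_\alpha w,w\rangle^{1/2}.$$
Since $G_\alpha\ge\alpha I$, the first assertion follows.

Next, $\langle\mu_\alpha-\mu,e_\alpha\rangle=-\langle\mu_\alpha,u_*\rangle-\langle\mu,u_\alpha\rangle\le0$. Substituting (2.3) and using $\alpha^{-1}G_\alpha\ge(I+\Lambda)/2$, we bound $\|(I+\Lambda)^{1/2}e_\alpha\|$ by the right-hand side of (2.4). □

Call a finite system of pairs $(c_j,\theta_j)$, with $c_j\in\mathbb R$ and $\theta_j>0$, *admissible* if

$$\sum c_j=\sum c_j\theta_j=0.$$

For such a system and small $\alpha$, set $\alpha_j=\alpha/\theta_j$ and

$$\phi_\alpha(\lambda)=\sum c_jq_{\alpha_j}(\theta_j\lambda),\qquad y=\min_ju_{\alpha_j},\qquad V=-\sum c_j\mu_{\alpha_j},\qquad\Delta=\sum\|e_{\alpha_j}\|.$$

Where $y>0$, all the multipliers $\mu_{\alpha_j}$ vanish. When the identities (2.3) are combined, the terms $u_*$ and $\mu_*/\alpha_j$ cancel by admissibility. Also $\alpha_j^{-1}G_{\alpha_j}\le I+\theta_j\Lambda$. Therefore

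$$yV=0,\qquad\|y-u_*\|\le\Delta,\qquad V=\phi_\alpha(\Lambda)u_*+W,\qquad\|(I+\Lambda)^{-1}W\|\le C\Delta,\tag{2.5}$$

where $C$ depends only on the system.

For the Tikhonov method, $\phi_\alpha=0$. The next lemma shows that a nonzero profile leaves us almost complete freedom in choosing $\phi_\alpha$. It is an instance of Wiener's argument on the span of translates [13].

**Lemma 2.2.** *Let the family have a profile $q\not\equiv0$. For every $\phi\in C_c(0,\infty)$ and $\tau>0$ there is an admissible system such that, for all small $\alpha$,*

$$|\phi_\alpha(\lambda)-\phi(\lambda)|\le\tau\sqrt\lambda,\qquad0\le\lambda\le a/\alpha .$$

*Proof.* The function $h(x)=e^{-x/2}q(e^x)$ is continuous and nonzero, and it is bounded by $e^{-|x|/2}$. Its Fourier transform $\hat h$ is therefore analytic in a strip and has only isolated real zeros. The function

$$h_1(x)=e^{-x/2}\big(2q(e^x)-3q(2e^x)+q(4e^x)\big)$$

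has the Fourier transform $(z-1)(z-2)\hat h(\xi)$, where $z=\sqrt2\,e^{i\xi\ln2}$. This has the same real zeros as $\hat h$.

If a finite measure annihilates all translates of $h_1$, its Fourier transform vanishes on a dense set, so the measure is zero. By the Hahn–Banach theorem, the translates of $h_1$ span a dense subspace of $C_0(\mathbb R)$. Approximating $e^{-x/2}\phi(e^x)$, we obtain

$$\Big|\sum c_jq(\theta_j\lambda)-\phi(\lambda)\Big|\le\tfrac12\tau\sqrt\lambda .$$

The system is admissible, because $2-3+1=2-3\cdot2+4=0$.

Finally, $|q_\alpha-q|\le\min\{1,\lambda\}$. Together with the locally uniform convergence, this gives $\lambda^{-1/2}|q_\alpha(\lambda)-q(\lambda)|\to0$ uniformly on $(0,a/\alpha]$. □

### 2.3. Functions with disjoint supports

Fix an even integer $m\ge2$. For a positive integer $N$, put

$$\|w\|_m^2=\sum_k\min\{1,|k|/N\}^{2m}|\hat w(k)|^2 .$$

Divide $[0,2\pi)^d$ into $N^d$ equal cubes $Q$, and let $Q^*$ be the concentric cube with three times the side. Functions and sets are extended periodically.

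Fix an even smooth function $\rho\ge0$ with integral one, supported in $|x|\le1/2$. Let

$$\psi(\xi)=|\xi|^m\int\rho(x)e^{-i\xi\cdot x}dx,$$

and let $\Psi$ be the Fourier multiplier with symbol $\psi(k/N)$. Then $\psi\ge1/2$ for $1\le|\xi|\le2$. The kernel of $\Psi$ is bounded by $CN^d$ and supported in $|x|\le1/(2N)$. Consequently,

$$\|\Psi w\|\le C\|w\|_m,\qquad\|\Psi w\|_{L^2(Q)}\le C|Q^*|^{-1/2}\|w\|_{L^1(Q^*)}.\tag{2.6}$$

We use the Remez inequality of Brudnyi and Ganzburg [1]. It states that if $B\subset\mathbb R^d$ is a convex body, $S\subset B$ has positive measure, and $P$ is a real polynomial of degree at most $n$, then

$$\sup_B|P|\le(4d|B|/|S|)^n\sup_S|P|.$$

Parts (b) and (c) below follow Kovrijkine's idea [7] of combining this type of inequality with Taylor expansion on cubes. Part (c) is a form of the Logvinenko–Sereda inequality on the torus; compare [2].

**Lemma 2.3.** *Let $Z\subset\mathbb T^d$ be measurable, $0<\gamma<1$ and $K\ge1$. Let $Y$ be the union of the cubes $Q$ with $|Z\cap Q^*|\ge\gamma|Q^*|$. The following hold with constants independent of $N$ and $Z$.*

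(a) *If $y=0$ outside $Z$ and $\gamma\le\gamma_0(m,d)$, then $\|\Psi y\|_{L^2(\mathbb T^d\setminus Y)}\le C\sqrt\gamma\,\|y\|_m$, with $C$ independent of $\gamma$.*

(b) *If $V=0$ on $Z$, then for every $\varepsilon>0$*
$$\|\Psi V\|_{L^2(Y)}\le\varepsilon\|V\|_m+C(\varepsilon,\gamma,K)\|P_{>KN}V\|.$$

(c) *If $V=0$ on $Z$ and $|Z|\ge\gamma(2\pi)^d$, then $\|V\|\le e^{C(\gamma)K}\|P_{>K}V\|$.*

*Proof.* Let $d_n(w,Q)$ be the distance in $L^2(Q^*)$ from $w$ to the polynomials of degree less than $n$. Put $\mathcal E_n(w)^2=\sum_Qd_n(w,Q)^2$. We first show that, with $c_d=6\pi\sqrt d$,

$$\mathcal E_n(w)\le6^{d/2}\Big(\|P_{>KN}w\|+\frac{(c_dK)^n}{n!}\|w\|_m\Big),\qquad n\ge m.\tag{2.7}$$

The cubes $Q^*$ cover the torus $3^d$ times, so $\mathcal E_n(P_{>KN}w)\le3^{d/2}\|P_{>KN}w\|$.

For $w_0=w-P_{>KN}w$, let $R_n(x,h)$ be the Taylor remainder of order $n$ at $x$ with increment $h$. Bound $d_n(w_0,Q)^2$ by the error of the Taylor polynomial at $x$, average over $x\in Q^*$, and sum over $Q$. Parseval's identity then gives

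$$\mathcal E_n(w_0)^2\le6^d\sup_{|h|\le c_d/N}\|R_n(\cdot,h)\|^2\le6^d\sum_{|k|\le KN}\frac{(c_d|k|/N)^{2n}}{n!^2}|\hat w(k)|^2 .$$

This proves (2.7). In particular, $\mathcal E_m(w)\le C\|w\|_m$.

(a) Let $Q$ be a cube not included in $Y$. Then $\|y\|_{L^1(Q^*)}\le(\gamma|Q^*|)^{1/2}\|y\|_{L^2(Q^*)}$. Let $P$ be the orthogonal projection of $y$ onto the polynomials of degree less than $m$ in $L^2(Q^*)$. With all norms taken on $Q^*$,

$$\|P\|_2^2=\int_{Q^*}Py\le C|Q^*|^{-1/2}\|P\|_2\|y\|_1\le C\sqrt\gamma\,\|P\|_2\|y\|_2 .$$

For small $\gamma$ we get $\|P\|_2\le\|y\|_2/2$, and so $\|y\|_2\le2d_m(y,Q)$. By (2.6), $\|\Psi y\|_{L^2(Q)}\le C\sqrt\gamma\,d_m(y,Q)$. It remains to sum the squares.

(b) Let $Q\subset Y$, $S=Z\cap Q^*$ and $\Gamma=8d/\gamma$. Let $P$ have degree less than $n$. On at least half of $S$ we have $|P|^2\le2\|P\|^2_{L^2(S)}/|S|$. The Remez inequality, applied to that subset, yields $\|P\|_{L^2(Q^*)}\le\Gamma^n\|P\|_{L^2(S)}$.

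Since $V=0$ on $S$, we have $\|P\|_{L^2(S)}\le\|V-P\|_{L^2(Q^*)}$. Hence

$$\|V\|_{L^2(Q^*)}\le2\Gamma^nd_n(V,Q).\tag{2.8}$$

By (2.6), it follows that $\|\Psi V\|_{L^2(Y)}\le C\Gamma^n\mathcal E_n(V)$. Apply (2.7) and choose $n$ large, using $(\Gamma c_dK)^n/n!\to0$.

(c) Take $N=1$ in (2.7) and (2.8). Choose $n=\lceil C_1K\rceil$, with $C_1=C_1(\gamma,d,m)$ so large that $2\cdot6^{d/2}(\Gamma c_dK)^n/n!\le1/2$. The term containing $\|V\|_m\le\|V\|$ can then be absorbed in the left-hand side. □

Suppose now that $yV=0$. Take $Z=\{y\ne0\}$ and a small $\gamma$, and split the scalar product below into integrals over $Y$ and its complement. Parts (a) and (b) and (2.6) show that for every $\varepsilon>0$ and $K\ge1$ there is $L\ge1$, independent of $N$, $y$ and $V$, such that

$$|\langle\Psi y,\Psi V\rangle|\le\|y\|_m\big(\varepsilon\|V\|_m+L\|P_{>KN}V\|\big).\tag{2.9}$$

## 3. Converse theorems for the regularization methods

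We begin with finitely smoothing operators. For $M>0$, put

$$b(N)^2=\sum_{N\le|k|<2N}|\hat u_*(k)|^2,\qquad\omega(N)^2=\sum_k\min\Big\{1,\frac{1+|k|}N\Big\}^{2M}|\hat u_*(k)|^2 .$$

Choose an even integer $m\ge M+2r$. If (1.4) holds and $\alpha\asymp N^{-2r}$, then $1+t_k/\alpha\le C\min\{1,(1+|k|)/N\}^{-2r}$. It follows that

$$\|(I+\Lambda)u_*\|_m\le C\omega(N),\qquad\|(I+\Lambda)w\|_m\le C\|w\|\quad(w\in H).\tag{3.1}$$

**Lemma 3.1.** *Assume (1.4), and let the family have a nonzero profile. For every $\varepsilon>0$ there are finitely many $\theta_j>0$ and a constant $C_\varepsilon$ such that, for all large $N$ and $\alpha=N^{-2r}$,*

$$b(N)\le\varepsilon\,\omega(N)+C_\varepsilon\sum_j\|u_{\alpha/\theta_j}-u_*\| .$$

*Proof.* For $N\le|k|<2N$, the numbers $t_k/\alpha$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $N$. Fix $\phi\in C_c(0,\infty)$ with $0\le\phi\le1$ and $\phi=1$ on this interval. There is $K\ge1$, independent of $N$, such that $\phi(t_k/\alpha)=0$ for $|k|>KN$.

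Let $\varepsilon\le1$, and take $L$ from (2.9). Choose the system given by Lemma 2.2 for $\tau=\varepsilon/L$, and form $y$, $V$ and $\Delta$ as in (2.5). Write $\omega=\omega(N)$ and $V'=V-\phi(\Lambda)u_*$. In this proof, constants denoted by $C$ do not depend on $\varepsilon$.

By (2.5) and (3.1),

$$\|V'\|_m\le C\tau\omega+C_\varepsilon\Delta,\qquad\|V\|_m\le\omega+\|V'\|_m,\qquad\|y\|_m\le\omega+\Delta .$$

Also $\|P_{>KN}V\|=\|P_{>KN}V'\|\le\|V'\|_m$. Since $\phi\ge0$, Parseval's identity gives

$$\tfrac14b(N)^2\le\langle\Psi u_*,\Psi\phi(\Lambda)u_*\rangle=\langle\Psi y,\Psi V\rangle-\langle\Psi y,\Psi V'\rangle+\langle\Psi(u_*-y),\Psi\phi(\Lambda)u_*\rangle .$$

Estimate the first term by (2.9) and the other two by (2.6). Using $L\tau=\varepsilon$ and Young's inequality, we obtain

$$b(N)^2\le C(\omega+\Delta)\big(\varepsilon\omega+L\|V'\|_m\big)+C\Delta\omega\le C\varepsilon\omega^2+C'_\varepsilon\Delta^2 .$$

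Since $\varepsilon$ is arbitrary, the lemma follows. □

**Theorem 3.1.** *Assume (1.4) and (2.1), and let the family have a profile $q\not\equiv0$. For $p>0$, consider the following statements.*

(i) $u_*\in X_p=B^{rp}_{2,\infty}$.

(ii) $\|u_\alpha-u_*\|=O(\alpha^{p/2})$ *as* $\alpha\to0$.

(iii) *There is a continuous positive function $\alpha(\delta)$, tending to zero with $\delta$, such that*
$$\sup_{\|f_\delta-f\|\le\delta}\|u^\delta_{\alpha(\delta)}-u_*\|=O(\delta^{p/(p+1)}).$$

*Then (ii) and (iii) are equivalent, and they imply (i). If $p<2p_0-1$, all three statements are equivalent.*

*Proof.* (ii) ⇒ (i). Put $s=rp$ and $b_i=b(2^i)$ for $i\ge0$.

We first show that $u_*$ has some positive smoothness. By complementarity, $u_\alpha=(v_\alpha)_+$, where

$$v_\alpha=u_\alpha-\mu_\alpha=\alpha^{-1}\big(A^*f-(G_\alpha-\alpha I)u_\alpha\big).$$

Since $0\le G_\alpha-\alpha I\le T$ and $u_\alpha$ stays bounded, $\|v_\alpha\|_{H^r}\le C/\alpha$. Taking the positive part does not increase differences. With $\kappa=\min\{r,1\}$, we therefore have

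$$\|u_*(\cdot+h)-u_*\|\le C\big(\alpha^{p/2}+|h|^\kappa/\alpha\big).$$

The choice $\alpha=|h|^{\kappa/2}$ makes the right-hand side a positive power of $|h|$. Hence $b_i=O(2^{-s_0i})$ for some $s_0\in(0,s]$.

Now fix $M>s$. We have
$$\omega(2^i)\le C\Big(2^{-Mi}+\sum_{j\ge0}\min\{1,2^{M(j-i)}\}b_j\Big).$$
Lemma 3.1 and (ii) show that, for every $\varepsilon>0$,

$$b_i\le\varepsilon\sum_{j\ge0}\min\{1,2^{M(j-i)}\}\,b_j+C_\varepsilon2^{-si},\qquad i\ge0.\tag{3.2}$$

The finitely many small values of $i$ are included by enlarging $C_\varepsilon$.

For $\sigma>0$, let $w_i=2^{-si}+\sigma2^{-s_0i}$. The number $S_\sigma=\sup_ib_i/w_i$ is finite. Since $0<s_0\le s<M$,

$$\sum_{j\ge0}\min\{1,2^{M(j-i)}\}w_j\le C_1w_i,$$

with $C_1$ independent of $\sigma$ and $i$. Taking $\varepsilon=1/(2C_1)$ in (3.2) gives $S_\sigma\le S_\sigma/2+C_\varepsilon$. Thus $b_i\le2C_\varepsilon w_i$. Letting $\sigma\to0$, we get $b_i=O(2^{-si})$, which is (i).

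(ii) ⇒ (iii). Take $\alpha(\delta)=\delta^{2/(p+1)}$ and apply Lemma 2.1.

(iii) ⇒ (ii). If $u_*=0$, then (2.4) with $\mu=\mu_*/\alpha$ gives $e_\alpha=0$. Assume therefore that $u_*\ne0$. We need a lower bound for the effect of the noise.

Let $\alpha=\alpha(\delta)$ and $N=\lceil\alpha^{-1/(2r)}\rceil$. Let $z$ be the function $\cos Nx_1$, normalized in $H$. Then $Tz=tz$ with $t\asymp\alpha$. Take $f_\delta=f+\delta t^{-1/2}Az$, and let $\mu^\delta_\alpha$ be the corresponding multiplier. Then

$$V:=\mu_\alpha-\mu_\alpha^\delta=Bz+\alpha^{-1}G_\alpha(u_\alpha-u^\delta_\alpha),\qquad B=\delta\sqrt t/\alpha\asymp\delta/\sqrt\alpha .$$

By (3.1) and (iii), $\|V-Bz\|_m\le C\delta^{p/(p+1)}$.

The function $V$ vanishes on $Z=\{u_\alpha>0,\ u_\alpha^\delta>0\}$. Both approximations tend to $u_*$, so $|Z|$ is bounded below for small $\delta$. In the notation of Lemma 2.3,
$$|Z|\le|Y|+3^d\gamma(2\pi)^d.$$
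Hence $|Y|$ is bounded below for a suitable fixed $\gamma$. The function $z$ has the same norm on every cube $Q$, so $\|\Psi z\|_{L^2(Y)}\ge c>0$.

Since $P_{>N}z=0$, Lemma 2.3(b) with $K=1$ and $\varepsilon=c/2$ gives

$$cB\le\tfrac12cB+C\|V-Bz\|_m .$$

Thus $\delta/\sqrt\alpha\le C\delta^{p/(p+1)}$, that is, $\delta^{1/(p+1)}\le C\sqrt\alpha$. Statement (iii) with $f_\delta=f$ now yields $\|e_\alpha\|\le C\alpha^{p/2}$. By continuity, $\alpha(\delta)$ takes all sufficiently small positive values.

(i) ⇒ (ii) for $p<2p_0-1$. This is a variant of the direct estimate in [6]. By (2.2) and (2.4) with $\mu=\mu_*/\alpha$,

$$\|e_\alpha\|\le C\|(I+\Lambda)^{1/2-p_0}u_*\|\le C\sum_{j\ge0}2^{-j(p_0-1/2)}\|E_{2^j\alpha}u_*\|\le C\alpha^{p/2}.\qquad\square$$

For $p<2p_0$, statement (i) implies that the unconstrained approximation $g_\alpha(T)Tu_*$ has the error $O(\alpha^{p/2})$. So every such rate obtained by (1.2) is also obtained without the constraint, from the data $Au_*$.

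For severely ill-posed problems, the qualification can replace the assumption that a profile exists.

**Theorem 3.2.** *Assume (1.5) and (2.1). Suppose that $p_0>1$, or that the family has a nonzero profile. If $\|u_\alpha-u_*\|=O(\alpha^{p/2})$ for some $p>0$, then $u_*\in\mathcal R(|A|^{p'})$ for every $0<p'<p$.*

*Proof.* There is an admissible system with $\phi_\alpha(1)\ge1/2$ for all small $\alpha$. For a nonzero profile this follows from Lemma 2.2. For $p_0>1$, take

$$(\theta_1,\theta_2,\theta_3)=(L^{-1},L,2L),\qquad(c_1,c_2,c_3)=(-1,\ 2-L^{-2},\ L^{-2}-1).$$

By (2.2), $\phi_\alpha(1)=1+O(L^{-1}+L^{1-p_0})$ uniformly in $\alpha$, so a large $L$ suffices.

We may assume that $u_*\ne0$. By (2.5), $y\to u_*$ in $H$. Hence $V$ vanishes on a set $\{y>0\}$ whose measure is bounded below.

Let $K$ be the least positive integer such that $t_k\le\alpha^{1+p/2}$ for all $|k|>K$. By (1.5), $K=o(\ln(1/\alpha))$. Since $|\phi_\alpha(\lambda)|\le C\lambda$, relations (2.5) give $\|P_{>K}V\|\le C\alpha^{p/2}$. Lemma 2.3(c) then yields

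$$\|V\|\le Ce^{CK}\alpha^{p/2}=\alpha^{p/2-o(1)}.$$

Now choose $\alpha=t_k$ with $|k|$ large. By (2.5),

$$\tfrac12|\hat u_*(k)|\le|\hat V(k)|+|\hat W(k)|\le t_k^{p/2-o(1)}.$$

Since $\sum t_k^\varepsilon<\infty$ for every $\varepsilon>0$, we get $\sum t_k^{-p'}|\hat u_*(k)|^2<\infty$ for $p'<p$. □

**Corollary 3.1.** *Let $u_*=(\cos x_1)_+$ and $f=Au_*$. Then $u_*$ satisfies the projected source condition for every $p>0$, and the Tikhonov method with $\alpha=\delta$ has the error $O(\sqrt\delta)$. On the other hand:*

(a) *Under (1.4), no family with a nonzero profile attains a worst-case error $O(\delta^\nu)$ with $\nu>3/(3+2r)$, for any continuous choice $\alpha(\delta)\to0$.*

(b) *Under (1.5), no family with $p_0>1$ satisfies $\|u_\alpha-u_*\|=O(\alpha^\nu)$ for any $\nu>0$.*

*Proof.* The function $\cos x_1$ is an eigenfunction of $T$. This gives the projected source condition and, by Lemma 2.1 with $\mu=(\cos x_1)_-$, the Tikhonov rate.

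The Fourier coefficients of $(\cos x_1)_+$ at even nonzero frequencies are of exact order $k^{-2}$. Hence $\|P_{>N}u_*\|\asymp N^{-3/2}$. Apply Theorems 3.1 and 3.2. □

In particular, for the backward heat problem, replacing the Tikhonov function in (1.2) by its twice iterated version destroys every power rate in $\alpha$ on this solution.

The corollary shows that the converse theorems fail for the Tikhonov method under (1.5), and under (1.4) with $r>3/2$. The next example covers all $r$. Together with Theorem 3.1, it shows that *among the families with continuous $q_\alpha$ independent of $\alpha$, Tikhonov's is the only one for which the implication (ii) ⇒ (i) can fail under (1.4).*

**Example 3.1.** *For every operator satisfying (1.4), there are $f\in\mathcal R(A)$ and $p>0$ such that the Tikhonov method has the error $O(\alpha^{p/2})$, although $u_*\notin X_p$.*

*Proof.* All functions will depend only on $x_1$. Fix an integer $l>2r$. Choose $s>0$ so small that $\kappa=2r-s/2$ satisfies $2sl<\kappa$. For each $i\ge i_0$, take $\lceil2^{i(1-2s)}\rceil$ intervals of length $2^{-i}$. For large $i_0$, they can all be placed in $\mathbb T$ so that their concentric triples are disjoint.

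Let $u_*=0$ on these intervals and $u_*=1$ elsewhere. On an interval $[x_0,x_0+2^{-i}]$, put

$$\mu_*=2^{-i\kappa}\zeta(2^i(x_1-x_0)),\qquad \zeta(x)=x^l(1-x)^l,$$

and let $\mu_*=0$ elsewhere.

The part of $\mu_*$ belonging to a given $i$ has $L^2$ norm $O(2^{-i(\kappa+s)})$ and $H^l$ norm $O(2^{-i(\kappa+s-l)})$. By interpolation, its $H^{2r}$ norm is $O(2^{-is/2})$. Thus $\mu_*\in H^{2r}=\mathcal R(T)$. For $f=A(u_*-T^{-1}\mu_*)$, the function $u_*$ solves (1.1) with the multiplier $\mu_*$.

Apply (2.4) with $\mu=(\mu_*/\alpha-1)_+$. The expression in square brackets equals $1-z$, where $0\le z\le1$ and $z$ is nonzero only at points of the chosen intervals with $\mu_*<\alpha$. Since $\kappa/l>2s$,

$$\|z\|^2\le C\sum_i2^{-2si}\min\{1,(\alpha2^{i\kappa})^{1/l}\}\le C\alpha^{2s/\kappa}.$$

Also $\|(I+\Lambda)^{-1/2}1\|\le C\sqrt\alpha$. Hence $\|e_\alpha\|=O(\alpha^{p/2})$ with $p=2s/\kappa<1$.

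We have $s<rp<1$. A translation by $2^{-i}$ changes $u_*$ by at least $c2^{-si}$ in norm. Therefore $u_*\notin B^{rp}_{2,\infty}$. □

One might expect the converse to hold for all operators between the classes (1.4) and (1.5). It does not.

**Example 3.2.** *Let $d=1$ and $t_k=e^{-32|k|}$. Let $u_*=(e^{-16}-\sin^2(x/2))_+$ and $f=Au_*$. Then $u_*\notin X_p$ for every $p>0$, but every family satisfying (2.1) has the error $O(\alpha^{1/8})$.*

*Proof.* The elements of $X_p$ are analytic functions, and $u_*$ is not analytic.

Put $z=\sin^2(x/2)$, $v=e^{-16}-z$ and $\Omega=\{v>0\}$. Choose the integer $N$ with $e^{-64N}\le\alpha<e^{-64(N-1)}$. Let $R$ be the Fourier sum of $q_\alpha(\Lambda)u_*$ of order $4N$. By (2.2),

$$\|q_\alpha(\Lambda)u_*-R\|\le Ce^{-64N}.$$

The function $u_*$ is even and Lipschitz. So $R$ is a cosine polynomial, and the sum of the moduli of its coefficients is bounded independently of $\alpha$.

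Write $\cos kx=\mathrm T_k(1-2z)$, where $\mathrm T_k$ is the Chebyshev polynomial. As a polynomial in $z$, it has coefficients whose moduli sum to $\mathrm T_k(3)\le6^k$. Since $6^4<e^8$, we can write

$$R=R_0(z)+z^NR_1(z),\qquad\deg R_0<N,\qquad|R_0|,|R_1|\le B:=Ce^{8N}\ \text{ on }[0,1].$$

The function $D=z^N(B-R_1(z))$ is nonnegative, and $D\le2Be^{-16N}$ on $\Omega$. The sum $R+D=R_0+Bz^N$ is a trigonometric polynomial of degree at most $N$, bounded by $2B$. On such polynomials, $(I+\Lambda)^{-1/2}$ has norm at most $Ce^{-16N}$.

Apply (2.4) with $\mu=v_-+D\mathbf 1_{\mathbb T\setminus\Omega}$. The expression in square brackets equals

$$v-(R+D)-\big(q_\alpha(\Lambda)u_*-R\big)+D\mathbf 1_\Omega .$$

Therefore $\|e_\alpha\|\le C(\sqrt\alpha+e^{-8N})\le C\alpha^{1/8}$. □

Thus the superexponential decay in Theorem 3.2 cannot be weakened to exponential decay. We have not determined whether the converse holds for $t_k=e^{-|k|^\beta}$ with $0<\beta<1$.
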